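# Spurious Fits in the Estimation of Incentive Contracts: Which Experiments Rule Them Out?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaynar and Siddiq (2023) estimate a hidden-action model by matching each action's outcome distribution to the outcomes observed where the model says that action is taken. Their consistency theorem assumes that no false model achieves this match. We determine which distributions of contracts, or designs, guarantee that assumption for every agent. We take costs to be known and distinct, and consider bounded densities that are continuous and positive inside a compact convex support. With three or more outcomes, no design gives the guarantee. With two outcomes and three or more actions, a design gives it exactly when the bonus has constant sign and both its density and its distribution function divided by the bonus are strictly monotone. We also settle the two-action case. Every design that fails does so on an open set of agents. If contracts never pay less for higher output, stochastic dominance constraints leave the classification unchanged. We then show that every spurious fit underpredicts the average payment. Adding this one moment makes the estimator root-$n$ consistent under every design in our class. With three or more outcomes, it is essentially the only continuously weighted residual moment that detects every spurious fit under every design.

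## 1. Introduction

A platform that wants to learn how workers respond to incentives can randomize the contracts it offers. It does not observe effort, so it must infer which action each contract induced as well as what each action produces. Kaynar and Siddiq (2023), henceforth KS, do both at once. A candidate model sorts contracts by the agent's optimal action. Their estimator seeks a model whose outcome distributions agree with the frequencies observed within these groups.

The candidate therefore chooses the groups on which it is checked. KS prove consistency under their Assumption 2, which says that only the true model passes this check in the population. That assumption involves the unknown agent, whereas the platform controls only the distribution of contracts. *Which experiments make it true, whoever the agent turns out to be?*

Our main contribution is a complete answer for designs with a regular density on a compact convex set (Assumption 1 below). Theorem 1 shows that such experiments exist only when there are two outcomes, and lists them. With two outcomes, a uniform bonus is as bad as possible: every agent with three or more actions has a continuum of spurious fits. Theorem 2 shows that stochastic dominance constraints do not help when pay is nondecreasing in output.

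Theorem 3 shows that the failure affects the estimator itself. For each such design with three or more outcomes, there is an open set of two-action agents for which the estimate stays away from the truth with asymptotic probability at least one half. This holds whenever the parameter set contains the spurious fit in its interior.

The model is nevertheless always identified, and the information that the estimator misses is a single number: the wage bill. Every spurious fit underpredicts it (Theorem 4). Matching it restores consistency and adds one constraint to the KS integer program (Theorem 5). With three or more outcomes, no other continuously weighted residual moment works for all designs, apart from rescalings and shifts (Theorem 6).

Our analysis has limits. We do not classify designs under dominance constraints when pay can fall with output, as it can in the KS simulations. Theorem 3 covers two actions only. We make no claim about computation time or statistical efficiency.

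Section 2 defines the model, Section 3 classifies designs, and Section 4 treats the wage bill. Section 5 gives an example from the KS crowdwork design, and Section 6 concludes. Proofs appear in the e-companion that follows the references.

### 1.1. Related Literature

The agent model is a discrete version of that of Grossman and Hart (1983). Other uses of contract variation include D'Haultfœuille and Février (2020) and Georgiadis and Powell (2022). KS do not say which designs satisfy their Assumption 2, and we know of no later work that does.

Domínguez and Lobato (2004) show by example that finitely many unconditional moments can fail to identify a parameter that a conditional moment identifies. Our classification shows when this happens for the KS moments, whose instruments move with the parameter. The matching condition also resembles self-consistency in quantization (Tarpey and Flury 1996), where log-concavity gives uniqueness on the line (Kieffer 1983). Here the cells come from the agent's incentives, and log-concavity is not enough.

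The idea behind Theorem 4 comes from learning theory. Gopalan et al. (2023) show that calibration together with linear moment conditions controls all generalized linear losses. Gollakota et al. (2023) use this to learn single-index models with Lipschitz links, and Hu et al. (2026) develop a multiclass theory. Theorem 4 adapts that principle to discontinuous best responses. We regard the classification, the inconsistency theorem, and the uniqueness of the wage bill as the main new results.

### 1.2. Notation

Rows of a matrix $\pi$ are written $\pi_a$, and $\|\cdot\|_1$ is the entrywise $\ell_1$-norm. Neighborhoods of $\pi$ are taken among matrices with unit row sums. A *direction* is a nonzero vector whose entries sum to zero. We write $[s]_+=\max\{s,0\}$.

## 2. Estimator

### 2.1. Principal-Agent Model and Contract Data

There are $m\ge2$ actions with known costs $0\le c_1<\dots<c_m$, and $d\ge2$ outcomes. A contract $r$ pays $r_j$ after outcome $j$. Adding a constant to all payments changes neither behavior nor any loss used below. We therefore normalize $r\in H=\{r\in\mathbb R^d:r_1=0\}$.

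**Assumption 1 (Design).** *The contract has a bounded density $\rho$ on $H$. Its support $R$ is compact and convex, and $\rho$ is continuous and positive on the interior of $R$.*

A *design* is a distribution satisfying Assumption 1. It is *monotone* if $r_1\le\dots\le r_d$ throughout $R$.

A *model* is an $m\times d$ row-stochastic matrix $\pi$. It assigns action $a$ to the contracts in
$$R_a(\pi)=\Big\{r\in R:\ a\in\operatorname*{argmax}_b\,(\pi_b\cdot r-c_b)\Big\}.$$
Ties have probability zero because costs are distinct. The model's *forecast* is $p_\pi(r)=\pi_a$ for $r\in R_a(\pi)$. The model is *active* if every $R_a(\pi)$ has positive probability. It is *ordered* if each $\pi_{a+1}$ first-order stochastically dominates $\pi_a$.

An *instance* is a pair $(c,\pi^0)$ with $\pi^0$ active. The data are $n$ independent copies $(r^i,y^i)$ of $(r,y)$, where $y\in\{0,1\}^d$ indicates the outcome and $\mathbb E[y\mid r]=p_{\pi^0}(r)$.

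**Lemma 1.** *For every design and instance, if $p_\pi=p_{\pi^0}$ almost surely, then $\pi=\pi^0$.*

### 2.2. Estimator Formulation

Let $\omega_a(\pi)=\mathbb E[y\mid r\in R_a(\pi)]$, and let $\omega^n_a(\pi)$ be its sample analogue. Over a compact parameter set $\Pi$, KS minimize one of
$$L_n(\pi)=\|\pi-\omega^n(\pi)\|_1,\qquad Z_n(\pi)=\sum_a\Big\|\frac1n\sum_i(y^i-\pi_a)\,\mathbb I\{r^i\in R_a(\pi)\}\Big\|_1 .$$
These are their estimators PA and PA-C. Our results hold under any treatment of ties and empty groups.

**Definition 1.** An *exact fit* is an active model with $\pi=\omega(\pi)$. It is *spurious* if $\pi\ne\pi^0$. A design is *$m$-reliable* if no $m$-action instance has a spurious fit.

KS require all models in $\Pi$ to be active, and their Assumption 2 says that $\Pi$ contains no spurious fit. So a design is reliable exactly when that assumption holds for all costs, all admissible $\Pi$, and all $\pi^0\in\Pi$. By Lemma 1, a spurious fit always makes wrong forecasts.

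## 3. Reliable Designs

For a direction $\delta$, let $[\ell,h]$, $F$, and $f$ be the support, distribution function, and density of $\delta\cdot r$. For $t>0$, put
$$\psi(t)=F(t)/t.$$
When $d=2$, these refer by default to the *bonus* $r_2-r_1$.

### 3.1. Classification

**Theorem 1.** *Let Assumption 1 hold and fix $m\ge2$. The design is $m$-reliable if and only if all of the following hold:*

*(a) $d=2$ and the bonus does not change sign, so that $\ell\ge0$ after labeling the outcomes suitably;*

*(b) $\psi$ is strictly monotone on $(\ell,h)$;*

*(c) $m=2$, or $f$ is strictly monotone on $(\ell,h)$.*

*If the design is not $m$-reliable, then every instance in some nonempty open set has a spurious fit.*

The intuition for (b) is as follows. Suppose a two-action model places the switch to high effort at $x$, above the true threshold $t$. Its low-effort group then contains some high-effort workers, which shrinks the measured effect of effort by the factor $F(t)/F(x)$. An agent who faced this smaller effect would switch at $tF(x)/F(t)$. The error confirms itself when this equals $x$, that is, when $\psi(x)=\psi(t)$. With three actions, the middle group can absorb workers from both sides, which leads to (c).

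For $m\ge3$, the reliable designs can be listed. Any strictly increasing density on $[\ell,h]\subset[0,\infty)$ qualifies. A strictly decreasing one qualifies exactly when $\ell=0$ or $hf(h^-)\ge1$, because $t^2\psi'=tf-F$ is then strictly decreasing. The uniform density lies between these two families.

**Corollary 1.** *Let $d=2$ and $m\ge3$, and let the bonus be uniform on $[\ell,h]$ with $\ell\ge0$. In every instance, raising $\pi^0_{22}$ by any sufficiently small amount, and lowering $\pi^0_{21}$ to match, produces a spurious fit.*

### 3.2. Dominance Constraints

KS allow $\Pi$ to be restricted to ordered models. Under monotone designs, this does not help.

**Theorem 2.** *For monotone designs, Theorem 1 remains true when both the true model and the spurious fit are required to be ordered.*

### 3.3. Statistical Inconsistency

A second zero of the population loss does not by itself tell us which zero the estimator selects. Our next result shows that the spurious one can have the advantage.

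Let $m=2$, $\gamma=c_2-c_1$, and $\delta=\pi^0_2-\pi^0_1$. Suppose that for some $x\in(\gamma,h)$,
$$\psi(x)=\psi(\gamma),\qquad\psi'(\gamma)>0,\qquad\psi'(x)\ne0.\tag{1}$$
Define $\tilde\pi$ by $\tilde\pi_1=\pi^0_2-(\gamma/x)\delta$ and $\tilde\pi_2=\pi^0_2$.

**Theorem 3.** *Let Assumption 1 hold and let $m=2$.*

*(i) Under (1), $\tilde\pi$ is a spurious fit. If $\Pi$ contains $\tilde\pi$ in its interior, then there is $\varepsilon>0$ such that any minimizer $\hat\pi_n$ of $L_n$ or of $Z_n$ over $\Pi$ satisfies*
$$\liminf_{n\to\infty}\Pr\big(\|\hat\pi_n-\pi^0\|_1>\varepsilon\big)\ge\tfrac12 .$$

*(ii) For every monotone design with $d\ge3$, condition (1) holds on a nonempty open set of ordered instances. For each of them, some polytope of active ordered models contains both $\pi^0$ and $\tilde\pi$ in its interior.*

The spurious fit is a regular root, so a small move absorbs the sampling noise. The truth sits at a kink, because misplacing the boundary in either direction shrinks the measured effect of effort. In at least half of large samples, no model near the truth can absorb the noise.

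## 4. The Wage Bill

### 4.1. Direction of the Error

Let $Z(\pi)=\sum_a\|\mathbb E[(y-\pi_a)\mathbb I\{r\in R_a(\pi)\}]\|_1$ be the population version of $Z_n$. Define the *wage gap*
$$W(\pi)=\mathbb E[r\cdot y]-\mathbb E[r\cdot p_\pi(r)],$$
the actual mean payment minus the predicted one. Let $\bar r=\max_{r\in R}\|r\|_\infty$. Let $\kappa=\max_{j\ge2}\int\sup_{r_j}\rho\,dr_{-j}$, which is finite by Assumption 1.

The next result does not need the fitted model to be correctly specified. The data may come from any *population* of risk-neutral agents drawn independently of the contract, each with their own finite set of actions and costs. Write $p^0(r)=\mathbb E[y\mid r]$.

**Theorem 4.** *For every design, population, and model $\pi$, we have $W(\pi)+\bar rZ(\pi)\ge0$ and*
$$\mathbb E\|p_\pi(r)-p^0(r)\|_1\le Z(\pi)+4(d-1)\sqrt{\kappa\,\big(W(\pi)+\bar rZ(\pi)\big)}.$$
*In particular, every spurious fit has $W(\pi)>0$.*

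A spurious fit pools contracts that induce different actions. Within the pool, agents shift toward whichever outcomes their own contract rewards. The fit ignores this response, so it understates what they earn.

### 4.2. A Corrected Estimator

Let $W_n(\pi)=\frac1n\sum_i r^i\cdot(y^i-p_\pi(r^i))$, and define
$$\text{(PA-W)}\qquad\hat\pi^W_n\in\operatorname*{argmin}_{\pi\in\Pi}\ Z_n(\pi)+[W_n(\pi)]_+ .$$
The gap $W_n$ is linear in the assignment variables of PA-C and their products with $\pi$, all of which that program already contains. So PA-W adds one nonnegative variable and one constraint.

**Theorem 5.** *For every design, every instance, and every compact set of models $\Pi\ni\pi^0$,*
$$\|\hat\pi^W_n-\pi^0\|_1=O_p(n^{-1/2}).$$

Here $\Pi$ may be the set of all models. On that set the uncorrected $Z_n$ is degenerate: it vanishes when every row equals the sample mean of $y$.

### 4.3. Uniqueness of the Correction

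One could instead weight the residuals by some other function of the contract. Residuals sum to zero across outcomes, so we may take the weights to lie in $H$.

**Theorem 6.** *Let $d\ge3$, let $R\subset H$ be compact and convex with nonempty interior, and let $g:R\to H$ be continuous. The following are equivalent.*

*(i) $\mathbb E[g(r)\cdot(y-p_\pi(r))]\ne0$ for every design with support $R$, every instance, and every spurious fit $\pi$.*

*(ii) $g(r)=\lambda r+v$ for some $\lambda\ne0$ and $v\in H$.*

## 5. Illustration: Randomized Incentives in Crowdwork

In the KS experiment, $r=(0,\textit{base},\textit{base}+\textit{bonus})$, with both components drawn uniformly from $[0.1,1]$. We take them to be independent and ignore rounding to cents. This is a monotone design with $d=3$, so it is unreliable for every $m$, with or without dominance constraints.

For an explicit example, take $c=(0,0.2)$, one of the cost vectors in their cross-validation grid. Let
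$$\pi^0_2=(0.2,0.4,0.4),\qquad\pi^0_1=\pi^0_2+\tfrac17(1,0,-1).$$
The agent works hard when $r_3>1.4$. On $[1.1,2]$ we have $\Pr(r_3\le s)=1-(2-s)^2/1.62$, so
$$\frac{\Pr(r_3\le s)}{s}=\frac{4-s-2.38/s}{1.62}.$$
This function is increasing at $1.4$, is decreasing at $1.7$, and takes the same value at both. Hence (1) holds, with $\tilde\pi_1=\pi^0_2+\frac2{17}(1,0,-1)$.

| | True model | Spurious fit |
|---|---|---|
| Top payment needed for high effort | 1.40 | 1.70 |
| Share of workers exerting high effort | 2/9 | 1/18 |
| Population loss $Z$ | 0 | 0 |
| Wage gap $W$ | 0 | $121/10710\approx0.011$ |

The spurious fit understates the share of hard-working agents by a factor of four, and Theorem 3 applies to it. This does not show that the estimates reported by KS are wrong. Those use three actions and a restricted set of candidate distributions.

## 6. Conclusion

Among designs satisfying Assumption 1, matching outcome frequencies is guaranteed to recover the agent only for two outcomes and special bonus distributions. Matching the wage bill as well is enough under all of them. Two questions remain open: the classification under dominance constraints for nonmonotone designs, and the probability of selecting a spurious fit when $m\ge3$.

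## References

D'Haultfœuille X, Février P (2020) The provision of wage incentives: A structural estimation using contracts variation. *Quant. Econom.* 11:349–397.

Domínguez MA, Lobato IN (2004) Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72(5):1601–1615.

Georgiadis G, Powell M (2022) A/B contracts. *Amer. Econom. Rev.* 112(1):267–303.

Gollakota A, Gopalan P, Klivans AR, Stavropoulos K (2023) Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.

Gopalan P, Hu L, Kim MP, Reingold O, Wieder U (2023) Loss minimization through the lens of outcome indistinguishability. *Proc. ITCS*. arXiv:2210.08649.

Grossman SJ, Hart OD (1983) An analysis of the principal-agent problem. *Econometrica* 51(1):7–45.

Hu L, Tian K, Yang C (2026) Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.

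Kaynar N, Siddiq A (2023) Estimating effects of incentive contracts in online labor platforms. *Management Sci.* 69(4):2106–2126.

Kieffer JC (1983) Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inform. Theory* 29(1):42–47.

Tarpey T, Flury B (1996) Self-consistency: A fundamental concept in statistics. *Statist. Sci.* 11(3):229–243.

Van der Vaart AW (2000) *Asymptotic Statistics* (Cambridge University Press, Cambridge, UK).

# Electronic Companion

## EC.1. Proof of Lemma 1 and Supporting Results

**Proof of Lemma 1.** The rows of $\pi^0$ are distinct, since the costlier of two actions with equal rows is never chosen. Equal forecasts therefore force $\pi_{\sigma(a)}=\pi^0_a$ for some permutation $\sigma$. The agent's maximal utilities under the two models are Lipschitz and have equal gradients almost everywhere on the convex set $R$. So they differ by a constant, which equals $c_a-c_{\sigma(a)}$ for every $a$. Summing over $a$ shows that the constant is zero. Hence $\sigma$ is the identity. $\square$

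**Lemma EC.1.** *The function $\Phi(\delta,t)=\Pr(\delta\cdot r\le t)$ is $C^1$ wherever the hyperplane $\{\delta\cdot r=t\}$ meets the interior of $R$. For each direction, $f$ is continuous and positive on $(\ell,h)$.*

*Proof.* Choose linear coordinates $(z,w)$ on $H$ in which nearby functionals read $v_1z+v'\cdot w$ with $v_1>0$. Then
$$\Phi=\int\!\!\int_{-\infty}^{(t-v'\cdot w)/v_1}\rho(z,w)\,dz\,dw .$$
A hyperplane through the interior of a convex body meets the boundary in a null subset of the hyperplane. So for almost every $w$, $\rho$ is continuous at the upper limit of integration. Since $\rho$ is bounded with compact support, dominated convergence gives the partial derivatives and their continuity. Positivity of $f$ follows from positivity of $\rho$. $\square$

**Lemma EC.2.** *(i) Uniformly over all models, $|Z_n-Z|+|W_n-W|=O_p(n^{-1/2})$.*

*(ii) If $\pi^*$ is active, then $\omega^n-\omega=O_p(n^{-1/2})$ uniformly near $\pi^*$. If also $\pi_n\to\pi^*$ in probability, then*
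$$(\omega^n-\omega)(\pi_n)=(\omega^n-\omega)(\pi^*)+o_p(n^{-1/2}).$$

*Proof.* Almost surely, no hyperplane of $H$ contains $d$ sampled contracts. So under any model at most $(d-1)\binom m2$ contracts are tied, and tie-breaking changes sample averages by $O(1/n)$.

The quantities in the lemma are built from averages of $\chi\,\mathbb I\{r\in R_a(\pi)\}$ with $\chi\in\{1,y_j,r_j,r\cdot y\}$. Each region is cut out by $m-1$ halfspaces, so these functions form a bounded VC class, which is Donsker. They are $L^2$-continuous in $\pi$ because ties have probability zero. For a Donsker class, the empirical process is uniformly $O_p(1)$. It also changes by $o_p(1)$ when a fixed function is replaced by random members of the class converging to it in $L^2$ (Van der Vaart 2000, Theorem 19.14 and Lemma 19.24). This gives (i). Near $\pi^*$ the group probabilities are bounded below, which gives (ii). $\square$

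Call a model *collinear* if its rows have the form $\pi^*+s_a\delta$. List its actions as $\sigma(1),\dots,\sigma(m)$ in increasing order of $s$. Its *jumps* are $s_{\sigma(a+1)}-s_{\sigma(a)}$, and its *thresholds* are the cost increments $c_{\sigma(a+1)}-c_{\sigma(a)}$ divided by the jumps. The model is active exactly when the jumps are positive and the thresholds increase strictly within $(\ell,h)$. The agent then moves from $\sigma(a)$ to $\sigma(a+1)$ as $\delta\cdot r$ crosses the $a$th threshold.

In our constructions we take $\pi^*$ uniform, the jumps small, and $c_1>0$. All entries of $\pi^0$ are then positive.

Given $\ell=x_0<x_1<\dots<x_m=h$ and $1\le a\le m-1$, let $\phi_a(t)$ be affine in $F(t)$ on each interval $[x_b,x_{b+1}]$, with $\phi_a(x_b)=\mathbb I\{a=b\}$.

**Lemma EC.3.** *Let $\pi^0$ be active and collinear, with jumps $\alpha_b$ and thresholds $t_b$. Put $\beta_a(x)=\sum_b\alpha_b\phi_a(t_b)$. The exact fits correspond one-to-one to the pairs $(\sigma,x)$ that satisfy*
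$$x_a\beta_a(x)=c_{\sigma(a+1)}-c_{\sigma(a)},\qquad a=1,\dots,m-1.\tag{EC.1}$$

*Proof.* The rows of an exact fit are averages of true rows, so the fit is collinear. Write $z=\delta\cdot r$. Direct calculation gives
$$\phi_a(t)=\Pr(z>t\mid x_a<z<x_{a+1})-\Pr(z>t\mid x_{a-1}<z<x_a).$$
So the conditional means of $y$ on consecutive intervals differ by $\beta_a(x)\delta$, and an exact fit with thresholds $x$ satisfies (EC.1).

Conversely, (EC.1) forces $\beta_a>0$ because costs are distinct. Assigning the $a$th conditional mean to action $\sigma(a)$ then gives a model with thresholds $x$, which is an exact fit. $\square$

## EC.2. Proofs of Theorem 1 and Corollary 1

Steps 1–3 treat $d=2$ with $\ell\ge0$, and Steps 4–5 treat all other designs.

When $d=2$ and $\ell\ge0$, every model is collinear and all thresholds are positive. So $\sigma$ is the identity for every active model, and (EC.1) becomes
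$$x_a\sum_b\alpha_b\phi_a(t_b)=\alpha_at_a,\qquad a=1,\dots,m-1.\tag{EC.2}$$
The spurious fits are the solutions with $x\ne t$.

**Step 1: (a)–(c) imply reliability.** Let $x$ solve (EC.2).

Suppose $m=2$. Then $x_1\phi_1(t_1)=t_1$, so $x_1\ge t_1$. Hence $\phi_1(t_1)=F(t_1)/F(x_1)$, which gives $\psi(x_1)=\psi(t_1)$. By (b), $x_1=t_1$.

Now let $m\ge3$, and put $T(t)=\sum_ax_a\phi_a(t)$. As a function of $q=F(t)$, $T$ is piecewise linear. It agrees with $F^{-1}$ at the knots $x_1,\dots,x_{m-1}$ and vanishes at $q=0$ and $q=1$. Summing (EC.2) gives
$$\sum_b\alpha_b\,\big(T(t_b)-t_b\big)=0.\tag{EC.3}$$

If $f$ is strictly increasing, then $F^{-1}$ is strictly concave and nonnegative. So $T(t)\le t$ on $(\ell,h)$, with equality only at knots. By (EC.3), every $t_b$ is a knot, and hence $x=t$.

If $f$ is strictly decreasing, then $T(t)\ge t$ on $[x_1,x_{m-1}]$, with equality only at knots. We first claim:
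$$\text{if } i\le k,\ x_i\le t_i,\text{ and } t_k\le x_k,\quad\text{then } t_b=x_b\text{ for } i\le b\le k.$$
Indeed, $t_i,\dots,t_k$ lie in $[x_i,x_k]$, where $T=\sum_{a=i}^kx_a\phi_a$. Sum (EC.2) over $i\le a\le k$ and drop the nonnegative terms with $b\notin[i,k]$. This gives $\sum_{b=i}^k\alpha_b(T(t_b)-t_b)\le0$. So each of these $t_b$ is a knot in $[x_i,x_k]$, which proves the claim.

Suppose $t_i>x_i$ for some $i$, and take the smallest such $i$. By the claim, $t_b>x_b$ for all $b>i$. Hence $\phi_i(t_b)=0$ for all $b\ne i$, and (EC.2) gives $t_i=x_i\phi_i(t_i)\le x_i$, a contradiction. So $t_b\le x_b$ for all $b$. By (b), two cases remain.

- If $\psi$ is strictly decreasing, then $T(t)=x_1F(t)/F(x_1)>t$ on $(\ell,x_1)$ as well. So (EC.3) forces $x=t$.
- If $\psi$ is strictly increasing and $x\ne t$, let $k$ be the largest index with $t_k<x_k$. Then $\phi_k(t_b)=0$ for all $b\ne k$. Hence $t_k=x_k\phi_k(t_k)\le x_kF(t_k)/F(x_k)<t_k$, a contradiction.

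**Step 2: failure of (b).** The continuous function $\psi$ is not injective, so $\psi(s)=\psi(s')$ for some $\ell<s<s'<h$. Either $\psi$ is constant on $[s,s']$, or it has an interior extremum with a different value. In both cases, every $t_1$ in some nonempty open subset of $(s,s')$ has a partner $x_1\in(t_1,s']$ with $\psi(x_1)=\psi(t_1)$.

Take any jumps and any $s'<t_2<\dots<t_{m-1}<h$, and set $x_a=t_a$ for $a\ge2$. Then (EC.2) holds. These instances form an open set.

**Step 3: failure of (c).** Let $m\ge3$. We seek a solution with $x_1<t_1<t_2<x_2$ and $x_a=t_a$ for $a\ge3$. Here we need $x_2<t_3$, where $t_3=h$ if $m=3$. The equations of (EC.2) with $a\ge3$ then hold automatically. Define
$$\theta^0=\frac{\alpha_1}{\alpha_1+\alpha_2},\qquad\nu_a=\frac{\alpha_at_a}{\alpha_1+\alpha_2},\qquad x_1(\theta)=\frac{\nu_1}\theta,\qquad x_2(\theta)=\frac{\nu_2}{1-\theta},$$
$$\Psi(\theta)=\theta F(x_1(\theta))+(1-\theta)F(x_2(\theta)).$$
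Note that $x_a(\theta^0)=t_a$. For $\theta>\theta^0$ with $\ell<x_1(\theta)$ and $x_2(\theta)<t_3$, we have
$$\beta_1+\beta_2=\alpha_1+\alpha_2,\qquad\frac{\beta_1}{\alpha_1+\alpha_2}=\frac{F(x_2)-\Psi(\theta^0)}{F(x_2)-F(x_1)} .$$
The first two equations of (EC.2) hold exactly when this ratio equals $\theta$, that is, when $\Psi(\theta)=\Psi(\theta^0)$. Moreover,
$$\Psi'(\theta)=G(x_1(\theta))-G(x_2(\theta)),\qquad\text{where }G(t)=F(t)-tf(t).$$

The function $G(1/s)$ is the derivative of $sF(1/s)$. The latter is strictly convex, or strictly concave, exactly when $F$ is. Since $f$ is not strictly monotone, neither is $G$.

*Case 1: $G$ is constant on an open interval.* Then $\Psi$ is constant near $\theta^0$ in every instance with $t_1$ and $t_2$ in that interval. All these instances have spurious fits. For a uniform bonus the interval is $(\ell,h)$, and increasing $\theta$ raises $\pi_{22}$ while fixing the other rows. This proves Corollary 1.

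*Case 2: $G$ is constant on no interval.* Then $G$ strictly rises between some pair of points and strictly falls between another. Choose $s_1'<s_2'$ in $(\ell,h)$ strictly enclosing both pairs, with $G(s_1')\ne G(s_2')$. One of the two pairs, call it $s_1<s_2$, has $G(s_1)-G(s_2)$ of the opposite sign to $G(s_1')-G(s_2')$.

The line through $(1/s_1,1/s_2)$ and $(1/s_1',1/s_2')$ has negative slope. So there are $\nu_1,\nu_2>0$ with
$$\nu_1/s_1+\nu_2/s_2=\nu_1/s_1'+\nu_2/s_2'=1.$$
Put $\theta_-=\nu_1/s_1<\theta_+=\nu_1/s_1'$. Then $\Psi'$ has opposite signs at $\theta_-$ and $\theta_+$. So $\Psi$ has an extremum at some $\theta_1\in(\theta_-,\theta_+)$, with a value strictly above both endpoint values or strictly below both.

Choose $\theta^0\in(\theta_-,\theta_1)$ with $\Psi(\theta^0)$ strictly between $\Psi(\theta_1)$ and $\Psi(\theta_+)$. Take the instance defined by $(\theta^0,\nu_1,\nu_2)$, with $t_a>s_2'$ for $a\ge3$. Then $\Psi-\Psi(\theta^0)$ changes sign on $[\theta_1,\theta_+]$, which gives a spurious fit. The sign change persists for all nearby instances.

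**Step 4: failure of (a).** There is a direction with $\ell<0<h$. For $d=2$ this is the hypothesis. For $d\ge3$, choose $\delta$ orthogonal to an interior point of $R$.

Take a collinear instance with equal jumps $\alpha$ and thresholds $t_1=\tau<t_2<\dots<t_{m-1}$, where $\tau>0$, and put $t_m=h$. We seek a fit with $\sigma=(2,1,3,\dots,m)$ and $x_a<t_a<x_{a+1}$ for all $a$. Set $\epsilon_0=0$ and
$$\epsilon_a=\frac{F(t_a)-F(x_a)}{F(x_{a+1})-F(x_a)}.$$
For such $x$, (EC.1) reads
$$x_a(1-\epsilon_a+\epsilon_{a-1})=\begin{cases}-\tau,&a=1,\\ t_2+\tau,&a=2,\\ t_a,&a\ge3.\end{cases}\tag{EC.4}$$

Regard (EC.4) as a $C^1$ system in $(x,\tau)$. At $\tau=0$ it has the solution $x=t$. At that point put $k_a=f(t_a)/(F(t_{a+1})-F(t_a))>0$. The Jacobian in $x$ is lower triangular with diagonal entries $1+t_ak_a>0$. So the implicit function theorem gives a solution $x(\tau)$ with nonsingular Jacobian for small $\tau$.

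Let $\eta_a$ be the derivative of $t_a-x_a(\tau)$ at $\tau=0$. Differentiating (EC.4) gives
$$\eta_1=2,\qquad(1+t_2k_2)\eta_2=2t_2k_1-1,\qquad(1+t_ak_a)\eta_a=t_ak_{a-1}\eta_{a-1}\quad(a\ge3).$$
If $m\ge3$, then $t_2k_1=t_2f(0)/(F(t_2)-F(0))\to1$ as $t_2\downarrow0$, so we may fix $t_2$ with $2t_2k_1>1$. Then every $\eta_a$ is positive. For small $\tau>0$ the solution therefore satisfies $x_a<t_a<x_{a+1}$ and defines an exact fit $\tilde\pi$. It is spurious because its rows are in a different order along the line.

**Step 5: the fit of Step 4 persists.** The $2(m-1)$ hyperplanes between consecutive actions of $\pi^0$ and $\tilde\pi$ are parallel and distinct. Since $R$ is compact, they remain disjoint within $R$, and in the same order, under small changes of $(\pi,c,\pi^0)$. The regions remain the slabs between them. So each probability $\Pr(r\in R_a(\pi)\cap R_b(\pi^0))$ is a fixed combination of halfspace probabilities. By Lemma EC.1, $\omega$ is $C^1$ in $(\pi,c,\pi^0)$ near our solution.

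At the constructed instance, $\omega$ takes values among matrices with rows on the true line. Any eigenvector of $D\omega(\tilde\pi)$ with eigenvalue one is therefore tangent to that set. On that set $\omega=P\circ X$, where $X$ maps a model to its thresholds and $P$ maps thresholds to conditional means.

The matrices $DP\,DX$ and $DX\,DP$ have the same nonzero eigenvalues. Since $(X\circ P)_a=(c_{\sigma(a+1)}-c_{\sigma(a)})/\beta_a$, we have
$$I-D(X\circ P)=\operatorname{diag}(1/\beta_a)\,M,$$
where $M$ is the Jacobian of $(x_a\beta_a(x))_a$. By Step 4, $M$ is nonsingular, and hence so is $I-D\omega(\tilde\pi)$. The implicit function theorem now gives a spurious fit for every nearby instance, collinear or not. $\square$

## EC.3. Proofs of Theorems 2 and 3

**Lemma EC.4.** *For a monotone design with $d\ge3$, there is a direction with $\sum_{k\ge j}\delta_k>0$ for all $j\ge2$, and there are points $0<t^*<x^-<x^+<h$, such that*
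$$\psi(x^+)<\psi(t^*)<\psi(x^-),\qquad\psi'(t^*)>0,\qquad\psi'<0\text{ on }[x^-,x^+].$$

*Proof.* The support function of $R$ is differentiable almost everywhere. So we may choose $\delta$ with positive tail sums such that $\delta\cdot r$ has a unique maximizer on $R$. The slices $R\cap\{\delta\cdot r=t\}$ shrink to a point as $t\uparrow h$, so $f(t)\to0$. Hence $t^2\psi'=tf-F<0$ near $h$. Choose $x^-<x^+$ in that range.

Next, $\delta\cdot r$ is a positive combination of the nonnegative increments $r_j-r_{j-1}$. So $\ell\ge0$ and $F(t)=O(t^{d-1})$, which gives $\psi(t)\to0$ as $t\downarrow\ell$. By Sard's theorem, the $C^1$ function $\psi$ has a regular value in $(\psi(x^+),\psi(x^-))$. Let $t^*$ be the first point at which it is attained. $\square$

**Proof of Theorem 2.** If $d=2$, every active model is ordered, so Theorem 1 applies as stated.

Let $d\ge3$. Take a collinear instance in the direction of Lemma EC.4, with $t_1=t^*$ and all other thresholds above $x^+$. All nearby instances are ordered. For such an instance and $\lambda\in[t^*/x^+,\,t^*/x^-]$, let $\pi(\lambda)$ be $\pi^0$ with its first row replaced by $\lambda\pi^0_1+(1-\lambda)\pi^0_2$. This model is ordered and differs from $\pi^0$.

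At the collinear instance, $\pi(\lambda)$ is active and has first threshold $t^*/\lambda\le x^+$. So its first action is strictly suboptimal on every $R_a(\pi^0)$ with $a\ge3$. By compactness, $\pi(\lambda)$ remains active and this suboptimality persists for nearby instances, uniformly in $\lambda$.

Contracts are monotone, so the change of row weakly raises the utility of action 1. Its only effect is thus to move part of region 2 into region 1. Hence $\pi(\lambda)$ is an exact fit if
$$\lambda\Pr\big(r\in R_1(\pi(\lambda))\big)-\Pr\big(r\in R_1(\pi^0)\big)=0.$$
At the collinear instance, the left side equals $t^*[\psi(t^*/\lambda)-\psi(t^*)]$. This has opposite signs at the two ends of the range of $\lambda$. The signs persist for nearby instances, and the intermediate value theorem completes the proof. $\square$

**Proof of Theorem 3.** Write $v=\pi_2-\pi_1$ and $\Phi(v)=\Pr(v\cdot r\le\gamma)$. Steps 1–3 prove (i), and Step 4 proves (ii).

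**Step 1: the minimal loss is $o_p(n^{-1/2})$.** For $\pi$ near $\tilde\pi$ we have $R_1(\pi^0)\subset R_1(\pi)$. Therefore
$$\omega_2(\pi)=\pi^0_2,\qquad\omega_1(\pi)=\pi^0_2-\frac{\Phi(\delta)}{\Phi(v)}\,\delta .$$
So $\omega$ is $C^1$ and takes values on the line of matrices with rows $(\pi_2^0-\lambda\delta,\ \pi^0_2)$. On this line it acts as $\lambda\mapsto\lambda\psi(\gamma)/\psi(\gamma/\lambda)$. By (1), $\lambda=\gamma/x$ is a fixed point, so $\tilde\pi$ is a spurious fit. The derivative there is $1+x\psi'(x)/\psi(x)\ne1$, so $I-D\omega(\tilde\pi)$ is invertible.

Put
$$\pi_n=\tilde\pi+(I-D\omega(\tilde\pi))^{-1}\big(\omega^n(\tilde\pi)-\tilde\pi\big).$$
This lies in $\Pi$ with probability tending to one, and Lemma EC.2 gives $L_n(\pi_n)=o_p(n^{-1/2})$. Since $Z_n(\pi_n)\le L_n(\pi_n)$, both minimal losses are $o_p(n^{-1/2})$.

**Step 2: an inequality near the truth.** For any active $\pi$ we have $\omega_2(\pi)-\omega_1(\pi)=\lambda\delta$, where
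$$\lambda=\Pr\big(R_1(\pi^0)\mid R_1(\pi)\big)-\Pr\big(R_1(\pi^0)\mid R_2(\pi)\big)\le\min\{1,\ \Phi(\delta)/\Phi(v)\}.$$
Put $e(\pi)=v-\lambda\delta$. Then $\lambda\Phi(\lambda\delta+e)\le\Phi(\delta)$, and $(\lambda,e)\to(1,0)$ as $\pi\to\pi^0$. Expanding at $(1,0)$ gives
$$\gamma^2\psi'(\gamma)\,(1-\lambda)+\nabla\Phi(\delta)\cdot e\le o\big(1-\lambda+\|e\|_1\big).$$
Recall that $\psi'(\gamma)>0$ and $\lambda\le1$. So on a small ball $N$ of radius $\varepsilon$ around $\pi^0$, we have $1-\lambda\le C\|e\|_1$ for some constant $C$. Consequently,
$$\|v-\delta\|_1\le C'\|e\|_1\ \text{ on }N,\qquad\nabla\Phi(\delta)\cdot e\le o(\|e\|_1)\ \text{ as }\pi\to\pi^0.\tag{EC.5}$$

**Step 3: the probability bound.** All statements in this step are on the event $E_n=\{\hat\pi_n\in N\}$. Formally, replace $\hat\pi_n$ by $\pi^0$ off this event when applying Lemma EC.2.

Group frequencies are bounded below on $N$ with probability tending to one. So for either loss, Step 1 gives $\hat\pi_n=\omega^n(\hat\pi_n)+o_p(n^{-1/2})$. By Lemma EC.2, $\hat\pi_n-\omega(\hat\pi_n)=O_p(n^{-1/2})$, and hence $e(\hat\pi_n)=O_p(n^{-1/2})$.

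By (EC.5), $\hat\pi_{n,2}-\hat\pi_{n,1}\to\delta$. Since $\omega$ depends continuously on this difference alone, $\hat\pi_n\to\pi^0$. Lemma EC.2 then gives
$$e(\hat\pi_n)=\zeta_n+o_p(n^{-1/2}),\qquad\zeta_n=\omega^n_2(\pi^0)-\omega^n_1(\pi^0)-\delta .$$
By (EC.5), $E_n$ therefore implies $\sqrt n\,\nabla\Phi(\delta)\cdot\zeta_n\le o_p(1)$.

The left side is asymptotically normal with mean zero. Its variance is positive for two reasons. First, $\nabla\Phi(\delta)\cdot\delta=-\gamma f(\gamma)\ne0$. Second, $\pi^0_2=\tilde\pi_2$ has positive entries, because $\tilde\pi$ is interior to $\Pi$. Hence $\limsup_n\Pr(E_n)\le1/2$.

**Step 4: part (ii).** Take the two-action instance with threshold $t^*$ in the direction of Lemma EC.4. Condition (1) is unaffected by rescaling the direction, and it holds for this instance. By Lemma EC.1 and the implicit function theorem, it holds for all nearby instances.

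Every model on the segment from $\pi^0$ to $\tilde\pi$ is active, has positive entries, and satisfies the dominance inequalities strictly. A sufficiently thin polytope around that segment has the required properties. $\square$

## EC.4. Proofs of Theorems 4, 5, and 6

**Proof of Theorem 4.** For $r\in H$, let $u(r)$ be the population average of the agent's maximal utility at $r$ minus that at the zero contract. Then $u$ is convex, its slope in each coordinate lies in $[0,1]$, and $p^0(r)$ is a subgradient at $r$.

**Step 1: the gap as an average loss of utility.** Let $\bar p(r)=\omega_a(\pi)$ for $r\in R_a(\pi)$, so that $\mathbb E\|p_\pi-\bar p\|_1=Z(\pi)$. Given $r$, draw $r'$ from the design conditioned on the same region. The pair $(r,r')$ is exchangeable. Define
$$D=u(r)-u(r')-p^0(r')\cdot(r-r')\ge0.$$
Since $\mathbb E[p^0(r')\mid r]=\bar p(r)$,
$$\bar W:=\mathbb E[D]=\mathbb E\big[r\cdot(p^0(r)-\bar p(r))\big]\le W(\pi)+\bar rZ(\pi).\tag{EC.6}$$
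This proves the first claim.

**Step 2: the forecast error.** For every $v\in H$, the subgradient inequality at $r'$ gives $u(r+v)\ge u(r)-D+p^0(r')\cdot v$. Take $v=\pm se_j$, where $e_j$ is the $j$th unit vector, $j\ge2$, and $s>0$. The value $p^0_j(r)$ lies between the backward and forward difference quotients of $u$ at $r$. Hence
$$|p^0_j(r')-p^0_j(r)|\le\frac{u(r+se_j)-2u(r)+u(r-se_j)}s+\frac Ds .$$
Along any line in direction $e_j$, the second difference is nonnegative. Its integral along the line is $s^2$ times the total increase in slope, which is at most $s^2$. Taking expectations and using Jensen's inequality,
$$\mathbb E|\bar p_j-p^0_j|\le\kappa s+\bar W/s.$$
The infimum over $s$ is $2\sqrt{\kappa\bar W}$. The error in coordinate 1 is at most the sum of the other errors. So $\mathbb E\|\bar p-p^0\|_1\le4(d-1)\sqrt{\kappa\bar W}$, and the bound follows from (EC.6) and the triangle inequality.

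Finally, a spurious fit has $Z(\pi)=0$, and its forecast error is positive by Lemma 1. Hence $W(\pi)>0$. $\square$

**Proof of Theorem 5.** Let $Q=Z+[W]_+$, so that $Q(\pi^0)=0$. By Lemma EC.2(i), $Q(\hat\pi_n^W)=O_p(n^{-1/2})$. It therefore suffices to find $C$ with $\|\pi-\pi^0\|_1\le CQ(\pi)$ for all models $\pi$.

The forecast error $\mathbb E\|p_\pi-p_{\pi^0}\|_1$ is continuous in $\pi$ and, by Lemma 1, vanishes only at $\pi^0$. By compactness and Theorem 4, $Q$ is bounded away from zero outside any neighborhood of $\pi^0$. It remains to treat $\pi$ near $\pi^0$.

For each $a$, choose a ball $B_a\subset R$ on which action $a$ beats every other action under $\pi^0$ by at least $\eta>0$. For $\pi$ near $\pi^0$ we have $B_a\subset R_a(\pi)$. If $r\in B_a$ and $r'$ truly induces $b\ne a$, then $D=(\pi_a^0\cdot r-c_a)-(\pi^0_b\cdot r-c_b)\ge\eta$. Hence
$$\bar W\ge\eta\Pr(B_a)\,\Pr\big(r'\notin R_a(\pi^0)\mid r'\in R_a(\pi)\big).$$
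It follows that $\|\omega_a(\pi)-\pi^0_a\|_1\le2\bar W/(\eta\Pr(B_a))$. Also, $\|\pi_a-\omega_a(\pi)\|_1\le Z(\pi)/\Pr(B_a)$. Combining these bounds with (EC.6) gives the result. $\square$

**Proof of Theorem 6.** An exact fit has $\mathbb E[y-p_\pi(r)]=0$. Under (ii), the moment therefore equals $\lambda W(\pi)$, which is nonzero by Theorem 4. Now assume (i).

**Step 1.** Let $r',r''$ be interior points of $R$, and let $\delta$ be a direction with $\delta\cdot r'=\delta\cdot r''=t\ne0$. We claim that $\delta\cdot g(r')=\delta\cdot g(r'')$. Suppose otherwise.

After rescaling $\delta$, and changing its sign if necessary, we may assume that $t>0$ and that $\delta=\pi^0_2-\pi^0_1$ for a two-action model. Take costs $(0,t)$. Fix $x\in(t,h)$ and put $\mu=t/x$. Consider the designs with support $R$ that give masses $\mu/2$, $(1-\mu)/2$, and $1/2$ to
$$S_1=\{\delta\cdot r<t\},\qquad S_2=\{t<\delta\cdot r<x\},\qquad S_3=\{\delta\cdot r>x\},$$
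respectively. These designs form a convex set. Under each of them, the model $\pi$ with rows $(\pi^0_2-\mu\delta,\ \pi^0_2)$ is a spurious fit.

The conditional mean of $y-p_\pi(r)$ is $-(1-\mu)\delta$ on $S_1$, $\mu\delta$ on $S_2$, and zero on $S_3$. So the moment in (i) equals
$$\tfrac12\mu(1-\mu)\big(\mathbb E[\delta\cdot g\mid S_2]-\mathbb E[\delta\cdot g\mid S_1]\big).$$

Build such a design from a small multiple of the uniform density plus one continuous bump in each slab. Placing the bump for $S_1$ near $r'$ and the bump for $S_2$ near $r''$ gives the moment one sign. Exchanging the two locations gives the opposite sign. The moment is linear in the design, so some mixture of these two designs makes it zero. This contradicts (i) and proves the claim.

**Step 2.** If $r'$ and $r''$ are linearly independent, the directions allowed in Step 1 are dense among those orthogonal to $r'-r''$. So $g(r')-g(r'')$ is a multiple of $r'-r''$. By continuity, this holds for all pairs of points in $R$.

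For three noncollinear points, the three multipliers agree, because the differences around the triangle sum to zero. Since $\dim H\ge2$, any two pairs are linked by a chain of such triangles. Hence there is a single multiplier $\lambda$, and $g(r)=\lambda r+v$.

If $\lambda=0$, the moment vanishes at every exact fit. Spurious fits exist by Theorem 1, so (i) forces $\lambda\ne0$. $\square$
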